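# On the Generalization Gap of Over-Parameterized Policies in Reparameterizable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reparameterizable reinforcement learning (RL), all policies are evaluated on the same $n$ draws of noise. Wang, Zheng, Xiong and Socher (2019) bounded the resulting generalization gap for Lipschitz environments. Their bound grows with the number of policy parameters, can be exponential in the horizon $T$, and excludes discrete MDPs. We remove all three limitations for softmax and Gaussian policies. If the policy class has supervised Rademacher complexity $\rho/\sqrt n$, then under explicit reparameterizations the intrinsic gap, relative to the range of the return, is $\widetilde O((T^2\rho^2/n)^{1/3})$ in every environment. No smoothness in the state is needed. The rate is optimal in $T$, $\rho$ and $n$ up to logarithms: for some dynamics, every reparameterization incurs it for some reward. It follows from a general bound in terms of fat-shattering dimensions. Under the original Lipschitz assumptions we also obtain an $n^{-1/2}\log n$ rate that does not involve the number of parameters.

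## 1 Introduction

A policy tuned on finitely many simulated episodes can exploit the noise in those episodes. Wang et al. (2019) study this effect by drawing the noise in advance, which makes each trajectory a deterministic function of the policy. Their main theorem bounds the gap between training and test return by a Rademacher complexity, a concentration term, and terms for a shift of the environment. For Lipschitz transitions, rewards and policies with $m$ parameters, they bound the Rademacher complexity by

$$
O\Big(\beta\sqrt{m/n}\Big),\qquad \beta=L_rL_{t2}L_{\pi2}\sum_{t=0}^T\gamma^t\sum_{j<t}\nu^j, \tag{1}
$$

where $\nu$ is the Lipschitz constant of the closed loop.

They identify two cases that this leaves open: over-parameterized policies, and discrete MDPs, whose Gumbel-max reparameterization is discontinuous. In addition, $\beta$ is exponential in $T$ when $\gamma\nu>1$. We address these problems by measuring a reparameterization differently. We count how many distinct next states a small change of the policy's output can produce, and ignore how far apart those states are.

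**Related Work.** Lyu et al. (2024) extend (1) to visual RL, keeping its dependence on $m$ and $\nu^T$. Kearns et al. (1999), Ng and Jordan (2000), and Jain and Varaiya (2006) prove uniform convergence of simulated returns with polynomial dependence on the horizon. Their bounds use VC dimension or pseudo-dimension, which a bound on the weight norms does not control. Bartlett and Tewari (2006) assume bounded computation, and show that the fat-shattering dimension of the policy class is not sufficient by itself. Ng and Jordan already observed that the choice of simulator matters. He et al. (2026) analyze random-feature policies trained on simulated paths.

In autoregressive learning, iterating a deterministic binary class for $T$ steps can multiply its VC dimension by $T$, whereas observed trajectories can be learned and compressed much more cheaply (Joshi et al., 2025; Hanneke et al., 2026). Doron-Arad et al. (2026) study learning stochastic generators from their outputs, which is a different task from evaluating them on shared noise.

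Our compression lemma adapts the boosting and minimax arguments of Freund (1995), Moran and Yehudayoff (2016), and Hanneke et al. (2019). Our Gaussian reparameterization is a layered multishift coupler of Wilson (2000). Our bound for smooth environments adapts the layerwise covering of Bartlett et al. (2017). The main new argument is a chaining over compressed descriptions, in which each scale is used to encode the trajectories needed at the next.

**Our Contributions:**

- A dimension-free bound, polynomial in the horizon, that covers discrete MDPs with softmax policies and arbitrary dynamics with Gaussian policies.
- Lower bounds that hold for every reparameterization. For norm-bounded softmax policies, the worst-case number of episodes needed for relative gap $\alpha$ is $\widetilde\Theta(T^2\rho^2/\alpha^3)$.
- A dimension-free replacement for (1) under the original smoothness assumptions.

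## 2 Notation and Formulation

A policy is a map $\pi:\mathcal S\to\mathbb R^k$. Its output may be an action, a vector of logits, or the mean of a Gaussian. In the last two cases, sampling the action is part of the transition. Given noise $\xi=(\xi_{\rm init},\xi_0,\dots,\xi_{T-1})$, the trajectory $\mathbf s(\xi;\pi)$ is

$$
s_0=\mathcal I(\xi_{\rm init}),\qquad s_{t+1}=\mathcal T(s_t,\pi(s_t),\xi_t).
$$

The return is $R(\mathbf s)=\sum_{t=0}^T\gamma^tr_t(s_t)$, and we assume $|R|\le c/2$. For i.i.d. $\xi^1,\dots,\xi^n$ and independent uniform signs $\sigma_i$, put

$$
V(\pi)=\mathbb E R(\mathbf s(\xi;\pi)),\qquad \widehat V(\pi)=\frac1n\sum_iR(\mathbf s(\xi^i;\pi)),
$$

$$
\mathrm{Rad}=\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_i\sigma_iR(\mathbf s(\xi^i;\pi)).
$$

Let $V'$ be the expected return in a test environment $(\mathcal I',\mathcal T')$. Following Wang et al., we call $|\widehat V-V|$ the *intrinsic* error and $|V-V'|$ the *external* error.

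We measure $\Pi$ as in supervised learning, through the scalar class $\mathcal F=\{(s,l)\mapsto\pi(s)_l:\pi\in\Pi\}$.

- The diameter is $b=\sup_{\pi,\pi',s}\|\pi(s)-\pi'(s)\|_\infty$, assumed finite.
- $\mathrm{fat}(\varepsilon)$ is the largest $d$ for which there are points $z_1,\dots,z_d$ and levels $a_1,\dots,a_d$ such that every $\omega\in\{\pm1\}^d$ has an $f\in\mathcal F$ with $\omega_i(f(z_i)-a_i)\ge\varepsilon$ for all $i$.
- $\rho$ is any number such that $\mathbb E\sup_{f}\sum_{i\le N}\sigma_if(z_i)\le\rho\sqrt N$ for all $N$ and all $z_1,\dots,z_N$.
- $G_n=\sup_{s_1,\dots,s_n}\mathbb E\sup_\pi\frac1n\sum_i\langle g_i,\pi(s_i)\rangle$, with independent $g_i\sim N(0,I_k)$.

Applying the definition of $\rho$ to a shattered set and to a single point gives

$$
\mathrm{fat}(\varepsilon)\le\rho^2/\varepsilon^2,\qquad b\le2\rho. \tag{2}
$$

The contraction principle gives $G_n\le\rho\sqrt{2k\log(2nk)/n}$.

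For $\pi(s)=W\phi(s)$ with $\|W\|_F\le B$ and $\|\phi\|\le1$, one may take $\rho=B$. For depth-$D$ ReLU networks on the unit ball whose layerwise Frobenius bounds have product $B$, one may take $\rho=O(B\sqrt{kD})$ at any width. This follows by applying Theorem 1 of Golowich et al. (2018) to each output.

Throughout, $C$ denotes absolute constants. To avoid measurability questions, the upper bounds take $\Pi$ countable, for example with rational weights. By monotone convergence it then suffices to bound $\mathrm{Rad}$ for finite $\Pi$, where all selections below can be made measurably.

## 3 Reparameterizations with Bounded Branching

**Assumption 1 ($\lambda$-branching).** The variables $\xi_{\rm init},\xi_0,\dots,\xi_{T-1}$ are independent, and for all $s,a,t$ and $\varepsilon>0$,

$$
\mathbb E\,\#\{\mathcal T(s,a',\xi_t):\|a'-a\|_\infty\le\varepsilon\}\le e^{\lambda\varepsilon}.
$$

This condition involves no metric on the states. The usual stochastic policies satisfy it in any environment.

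**Lemma 1.** *The following reparameterizations, with fresh noise at each step, satisfy Assumption 1. Here $g$ is a vector of independent standard Gumbel variables.*

1. *$\mathcal S$ is finite, $P(s'|s,a')\le e^{L\|a-a'\|_\infty}P(s'|s,a)$ for all arguments, and the next state is $\arg\max_{s'}(g_{s'}+\log P(s'|s,a))$. Then $\lambda=2L$.*
2. *The action $u=\arg\max_l(g_l+a_l)$ is played in an arbitrary environment $s'=\mathcal T_0(s,u,\xi')$. Then $u\sim\mathrm{softmax}(a)$ and $\lambda=2$.*
3. *The action $u_l=W_l(\lfloor a_l/W_l+U_l\rfloor-U_l+\frac12)$, $l\le k$, is played in an arbitrary environment. Here $W_l=2\tau\|Z_l\|$, and all $Z_l\sim N(0,I_3)$ and $U_l\sim\mathrm{Unif}[0,1]$ are independent. Then $u\sim N(a,\tau^2I_k)$ and $\lambda=k/\tau$.*

Case 1 is Algorithm 1 of Wang et al. For a softmax policy in any finite MDP, $P(s'|s,a)=\sum_u\mathrm{softmax}(a)_uP(s'|s,u)$ satisfies its hypothesis with $L=2$.

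## 4 Main Result

Our second setting is that of Wang et al., without their assumption on the parameters.

**Assumption 2 (smoothness).** States and actions carry Euclidean norms. The map $\mathcal T$ is $L_{t1}$-Lipschitz in the state and $L_{t2}$-Lipschitz in the action. Each $\pi\in\Pi$ is $L_{\pi1}$-Lipschitz and each $r_t$ is $L_r$-Lipschitz. We write $\nu=L_{t1}+L_{t2}L_{\pi1}>0$.

We call $\Pi$ *parametric* if it also satisfies their remaining assumption: it is indexed by $\theta$ in the unit ball of $\mathbb R^m$, and $\|\pi_\theta(s)-\pi_{\theta'}(s)\|\le L_{\pi2}\|\theta-\theta'\|$. Define

$$
\Gamma(\alpha)=\sup_{\varepsilon\ge\alpha/(\lambda T)}\lambda T\varepsilon\cdot\mathrm{fat}(\varepsilon),\qquad
\kappa=L_rL_{t2}\sum_{t=0}^T\gamma^t\Big(\sum_{j<t}\nu^{2j/3}\Big)^{3/2}.
$$

**Theorem 1.** *In each setting below, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

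$$
|\widehat V(\pi)-V'(\pi)|\le2\,\mathrm{Rad}+\mathrm{Ext}+c\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

**(a)** *Let Assumption 1 hold. Suppose the test initial distribution and transition kernels are within total variation $\zeta_0$ and $\zeta$ of the training ones. Then $\mathrm{Ext}=c(\zeta_0+T\zeta)$, and for every $\alpha\in(0,1]$,*

$$
\mathrm{Rad}\le Cc\Big(\alpha+\frac{\ell^6\,\Gamma(\alpha)}{\alpha n}\Big),\qquad \ell=\log\big(2nkT(1+\lambda Tb/\alpha)\big). \tag{3}
$$

*In particular,*

$$
\mathrm{Rad}\le Cc\,\log^2(2nkT)\Big(\frac{\lambda^2T^2\rho^2}{n}\Big)^{1/3}. \tag{4}
$$

*If $\Pi$ is parametric, then also*

$$
\mathrm{Rad}\le Cc\sqrt{\frac{m\log(e+\lambda TL_{\pi2})}{n}}. \tag{5}
$$

**(b)** *Let Assumption 2 hold, with $\|\mathcal I'-\mathcal I\|\le\zeta_0$ and $\|\mathcal T'-\mathcal T\|\le\zeta$ pointwise. Then $\mathrm{Ext}=L_r\sum_{t=0}^T\gamma^t(\zeta_0\nu^t+\zeta\sum_{j<t}\nu^j)$, and*

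$$
\mathrm{Rad}\le C\kappa\,G_n\log(2n). \tag{6}
$$

Bound (4) contains neither $m$ nor $\nu$ nor the size of the state space. Bound (5) replaces the factor $\beta$ in (1) by a factor of order $c\sqrt{\log T}$.

To compare (6) with (1), let $\kappa_0=L_rL_{t2}\sum_t\gamma^t\sum_{j<t}\nu^j$, so that $\beta=\kappa_0L_{\pi2}$. Summing geometric series gives $\kappa\le C_\nu\kappa_0$ for $\nu\ne1$, with $C_\nu$ depending only on $\nu$. Hölder's inequality gives $\kappa\le\sqrt T\kappa_0$ for all $\nu$. For a parametric class, the Sudakov–Fernique inequality gives $G_n\le L_{\pi2}\sqrt{m/n}$. Thus for fixed $\nu\ne1$, (6) recovers (1) up to a logarithm, and it remains bounded as a norm-bounded network grows wider.

## 5 Bounding Intrinsic Generalization Error

The first step is the standard combination of symmetrization and McDiarmid's inequality (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

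**Lemma 2.** *With probability at least $1-\delta$, $\sup_\pi|\widehat V(\pi)-V(\pi)|\le2\,\mathrm{Rad}+c\sqrt{\log(2/\delta)/(2n)}$.*

### 5.1 Bounded Branching

Supervised complexity controls $\Pi$ on a fixed set of states, but each policy visits its own states. Covering $\Pi$ separately at each time step would multiply the entropy by $T$. We instead describe a policy through a few of its own trajectories.

**Lemma 3.** *Let $0<\varepsilon\le b$. There are an integer*

$$
M\le C\,\mathrm{fat}(\varepsilon/24)\log(2n)\log^2(2nkTb/\varepsilon)
$$

*and a decoder that maps an $M$-tuple of trajectories, together with one of at most $e^M$ messages, to a function $h:\mathcal S\to\mathbb R^k$. For any trajectories $\mathbf s^1,\dots,\mathbf s^n$ and any $\pi\in\Pi$, some $M$-tuple of these trajectories and some message decode to an $h$ with*

$$
\|h(s^i_t)-\pi(s^i_t)\|_\infty\le\varepsilon\quad\text{for all }i\le n,\ t<T.
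$$

The selected trajectories depend on $\pi$, so they too must be encoded. Suppose an approximation of accuracy $2\varepsilon$ is already known. By Assumption 1, it leaves on average at most $e^{2\lambda T\varepsilon}$ candidates for each trajectory. Refining the accuracy to $\varepsilon$ therefore costs about $\mathrm{fat}(\varepsilon)(1+\lambda T\varepsilon)$ bits. The refinement affects a fraction of the episodes of order $\min\{1,\lambda T\varepsilon\}$. The product of these two quantities is the expression in $\Gamma$. Appendix D turns this count into a proof.

**Lemma 4.** *Assumption 1 implies (3).*

A parametric class can be covered on all states at once, so it needs no compression.

**Lemma 5.** *Assumption 1 implies (5) for parametric classes.*

### 5.2 Smooth Environments

Under Assumption 2 we cover $\Pi$ one step at a time, using finer covers at the steps whose errors are amplified most.

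**Lemma 6.** *Assumption 2 implies (6).*

## 6 Bounding External Generalization Error

**Lemma 7.** *In both settings of Theorem 1, $|V(\pi)-V'(\pi)|\le\mathrm{Ext}$ for all $\pi\in\Pi$.*

This lemma is not new. In setting (a) it is the usual simulation lemma (Kearns and Singh, 2002), and in setting (b) it is the bound of Wang et al. We include the short proof for completeness.

## 7 Lower Bounds

In this section $k=1$ and $\gamma=1$. A class $\mathcal H$ of real functions acts through an observation map $o$, as $\Pi=\{f\circ o:f\in\mathcal H\}$. Composition with $o$ increases neither $\mathrm{fat}$ nor $\rho$.

**Theorem 2.** *Let $\lambda,\varepsilon>0$ with $\lambda\varepsilon\le1$, and put $x=\lambda T\varepsilon$. Let $d\ge1$ and $n\ge1000\,d\max\{x,1/x\}$ be integers.*

- *If $x\le1$, let $\mathcal H$ be any class whose fat-shattering dimension at scale $\varepsilon$ is at least $d$.*
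- *If $x>1$, let $\mathcal H$ be the $\{\pm\varepsilon\}$-valued class of VC dimension $d$ constructed in Appendix I.*

*There is a finite-state controlled Markov chain that admits a $\lambda$-branching reparameterization and has the following property. For every reparameterization of the chain with independent $\xi_{\rm init},\xi_0,\dots,\xi_{T-1}$, there is a terminal reward with $|R|\le c/2$ such that*

$$
\mathbb E\sup_\pi\big(\widehat V(\pi)-V(\pi)\big)\ge\frac cC\sqrt{\frac{\lambda T\varepsilon\,d}{n}}.
$$

By (3), $\widetilde O(\Gamma(\alpha)/\alpha^2)$ episodes give $\mathrm{Rad}=O(c\alpha)$. By Theorem 2, when $\alpha$ is at most a small constant times $\min\{1,x\}$, a gap of $c\alpha$ persists with order $\lambda T\varepsilon d/\alpha^2$ episodes. So for small $\alpha$, each term of $\Gamma$ with $C\alpha/(\lambda T)\le\varepsilon\le1/\lambda$ is necessary in the worst case.

**Corollary 1.** *Let $A=\lambda T\rho\ge1$ and $n\ge3000A^2$. For linear policies with $\|\theta\|\le\rho$ and unit-norm features of a suitable dimension, the lower bound of Theorem 2 is at least $(c/C)(A^2/n)^{1/3}$. Hence (4) is optimal up to its logarithmic factor.*

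For $\lambda=2$, the policies in this construction are ordinary logistic policies with two actions.

The next example shows that changing the reparameterization can reduce the required number of episodes from exponential to polynomial in $T$.

**Example.** Let $T\ge2$. The state is $(\phi,z)$, where $\phi$ is a uniformly random standard basis vector of $\mathbb R^{16^T}$, fixed during the episode. Let $z_0=0$, $z_{t+1}=2z_t+u_t$ and $R=\sin z_T$. The action is $u_t\sim N(\langle\theta,\phi\rangle,1)$ with $\|\theta\|\le1$.

Then $z_T$ is $(2^T-1)\langle\theta,\phi\rangle$ plus an independent Gaussian of variance at least 5. Hence $|V|\le e^{-5/2}<0.1$ for every policy.

Use the usual reparameterization $u_t=\langle\theta,\phi\rangle+\xi_t$, and let $n\le(2^T-1)^2/16$. With probability at least $3/4$, the vectors $\phi^i$ are distinct. Coordinates of $\theta$ of magnitude at most $4/(2^T-1)$ can then make every training return equal to 1, while keeping $\|\theta\|\le1$. The gap therefore exceeds $0.9$.

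Under the reparameterization of Lemma 1(3), the same MDP and policy class satisfy $\mathrm{Rad}\le C\log^2(2nT)(T^2/n)^{1/3}$.

## 8 Discussion and Future Work

Under bounded branching, the supervised complexity of the policy class controls overfitting regardless of the number of parameters or the stability of the dynamics. For norm-bounded classes the worst-case rate is $n^{-1/3}$, slower than the supervised rate $n^{-1/2}$.

Several questions remain. Part (a) requires noise that is independent across time, which part (b) does not. Its empirical returns are piecewise constant, so they provide no pathwise gradients. Our lower bounds do not address the logarithmic factors, the dependence on $k$, or scales $\varepsilon>1/\lambda$. Finally, we do not know whether $\kappa$ in (6) can be replaced by $\kappa_0$ when $\nu$ is close to 1.

## A Standard Facts

**(F1)** Let a function class take values in an interval of length $2b$, and let $0<\eta\le b$. On any $N$ points it has a sup-norm $\eta$-cover of log-size at most $C(1+\mathrm{fat}(\eta/4))\log^2(2Nb/\eta)$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). This applies to $\mathcal F$ after subtracting one of its members.

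**(F2)** Let a class of functions be bounded by $B$, with $L_2$ bracketing numbers $N_{[\,]}(\eta)$. The expected largest deviation of an $n$-sample mean from its expectation is at most $Cn^{-1/2}\int_0^B\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$ (van der Vaart, 1998, Corollary 19.35).

The remaining facts can be found in Talagrand (2014).

**(F3) Sudakov's inequality.** If $\mathbb E\sup_{v\in K}\langle g,v\rangle\le G$ for a standard Gaussian vector $g$, then $K$ has a Euclidean $\eta$-cover of log-size at most $C_0G^2/\eta^2$, where $C_0\ge1$ is absolute.

**(F4) Dudley's bound, stopped at scale $\eta_0$.** If $K\subset\mathbb R^n$ has Euclidean $\eta$-covers of log-size $H(\eta)$, then $\mathbb E\sup_{v\in K}\langle\sigma,v\rangle\le C(\eta_0\sqrt n+\int_{\eta_0}^\infty\sqrt{H(\eta)}\,d\eta)$.

**(F5) Bernoulli minoration.** If $v_1,\dots,v_Q$ satisfy $\|v_j\|_\infty\le1$ and have pairwise Euclidean distances at least $\Delta$, then $\mathbb E\max_j\langle\sigma,v_j\rangle\ge C^{-1}\min\{\Delta\sqrt{\log Q},\Delta^2\}$.

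## B Proof of Lemma 1

In case 1, write $p_y=P(y|s,a)$. If $y$ is selected for some $a'$ within $\varepsilon$ of $a$, then

$$
g_y+\log p_y+2L\varepsilon\ge g_{y'}+\log p_{y'}\quad\text{for all }y'\ne y.
$$

By the Gumbel-max identity, this has probability $p_ye^{2L\varepsilon}/(p_ye^{2L\varepsilon}+1-p_y)\le p_ye^{2L\varepsilon}$. Summing over $y$ proves the claim.

In cases 2 and 3, the number of next states is at most the number of actions that can be played. In case 2, the same calculation bounds the expectation of that number by $e^{2\varepsilon}$.

In case 3, given $W_l$, the difference $u_l-a_l$ is uniform on $[-W_l/2,W_l/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. So $u_l-a_l$ is distributed as a coordinate of $\tau Z_l$.

As $a'_l$ ranges over an interval of length $2\varepsilon$, the expected number of values of $u_l$ is

$$
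1+2\varepsilon\,\mathbb E W_l^{-1}\le1+\varepsilon/\tau,
$$

because $\mathbb E\|Z_l\|^{-1}\le(\mathbb E\|Z_l\|^{-2})^{1/2}=1$. Multiplying over the $k$ independent coordinates finishes the proof. ∎

## C Proof of Lemma 3

Put $\eta=\varepsilon/6$. Since $\varepsilon\le b$, we have $\mathrm{fat}(\varepsilon/24)\ge1$. Consider any collection of at most $n$ distinct trajectories. By (F1), $\Pi$ can be partitioned into at most $e^H$ cells of diameter at most $2\eta$, measured in sup-norm on the states of these trajectories before time $T$. Here

$$
H=C\,\mathrm{fat}(\varepsilon/24)\log^2(2nkTb/\varepsilon).
$$

Fix such a partition for every collection, and a representative policy in every cell.

Now fix $\mathbf s^1,\dots,\mathbf s^n$ and $\pi$. Write $d_i(f)=\max_{t<T}\|f(s^i_t)-\pi(s^i_t)\|_\infty$ and $q=\lceil4(H+1)\rceil$. For $I\in[n]^q$, let $f_I$ be the representative of the cell of $\pi$ in the partition for $(\mathbf s^i)_{i\in I}$.

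*Claim.* For every distribution $\mu$ on $[n]$, some $I$ satisfies $\mu\{i:d_i(f_I)\le6\eta\}\ge3/4$.

Consider the partition for all $n$ trajectories. Call one of its representatives $f$ bad if $\mu\{i:d_i(f)>4\eta\}>1/4$. For $I\sim\mu^q$, the probability that some bad $f$ has $d_i(f)\le4\eta$ for all $i\in I$ is at most $e^H(3/4)^q<1$. Choose $I$ for which this does not happen.

Let $f$ represent the cell of $f_I$ in this partition. For $i\in I$ we have $d_i(f)\le d_i(f_I)+2\eta\le4\eta$, so $f$ is not bad. Since $d_i(f_I)\le d_i(f)+2\eta$ for all $i$, the claim follows.

By the minimax theorem, there is a distribution of $I$ under which $\Pr[d_i(f_I)\le\varepsilon]\ge3/4$ for every $i$. Draw $K$ tuples independently from it, where $K$ is the least odd integer exceeding $8\log n$. By Hoeffding's inequality, for each $i$ the probability that at most half of them satisfy $d_i(f_I)\le\varepsilon$ is at most $e^{-K/8}<1/n$.

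Hence some $K$ tuples give a strict majority for every $i$. The coordinatewise median $h$ of the corresponding functions $f_I$ is within $\varepsilon$ of $\pi$ at every required state. It is determined by $M=Kq$ trajectories and $K$ cell indices. The indices take at most $e^{KH}\le e^M$ values. On inputs not of this form, the decoder returns a fixed policy. ∎

## D Proof of Lemma 4

We may assume $b>0$, since otherwise $\mathrm{Rad}=0$.

**Step 1: perturbed trajectories.** For $h:\mathcal S\to\mathbb R^k$, let $Z(h,\varepsilon,\xi)$ be the set of state sequences with $s_0=\mathcal I(\xi_{\rm init})$ and

$$
s_{t+1}=\mathcal T(s_t,a_t,\xi_t)\quad\text{for some }a_t\text{ with }\|a_t-h(s_t)\|_\infty\le\varepsilon.
$$

This set contains $\mathbf s(\xi;h)$. Its set of prefixes up to time $t$ is independent of $\xi_t$, and each prefix has at most $e^{\lambda\varepsilon}$ extensions in expectation. With $\chi(h,\varepsilon,\xi)=\mathbf 1\{|Z(h,\varepsilon,\xi)|>1\}$, we obtain

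$$
\mathbb E|Z|\le e^{\lambda T\varepsilon},\qquad
\mathbb E\chi\le\min\{1,e^{\lambda T\varepsilon}-1\}\le2\lambda T\varepsilon. \tag{7}
$$

**Step 2: transcripts.** Put $\varepsilon_j=2^{-j}b$ and $x_j=\lambda T\varepsilon_j$. Let $J$ be the least $j\ge0$ with $x_j\le48\alpha$. Then $J\le C\ell$, and $x_j>24\alpha$ for $1\le j\le J$. Apply Lemma 3 at these scales and call the resulting sizes $M_j$. Writing $\Gamma=\Gamma(\alpha)$, we have $\mathrm{fat}(\varepsilon_j/24)\le24\Gamma/x_j$, so

$$
M_j\le C\ell^3\Gamma/x_j. \tag{8}
$$

A *skeleton* of level $j$ consists of an index tuple $I_l\in[n]^{M_l}$ and a message for each $1\le l\le j$. Let $U_l$ be the set of indices in $I_1,\dots,I_l$, with $U_0=\emptyset$.

A *transcript* $w$ is a skeleton together with trajectories $(\mathbf y^i)_{i\in U_j}$. It determines functions $h_0,\dots,h_j$. Here $h_0$ is a fixed member of $\Pi$, and $h_l$ is decoded from $(\mathbf y^i)_{i\in I_l}$ and the $l$th message. Call $w$ *admissible* if

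$$
\mathbf y^i\in Z(h_{l-1},\varepsilon_{l-1},\xi^i)\quad\text{for all }1\le l\le j\text{ and }i\in U_l\setminus U_{l-1}.
$$

Let $\mathcal W_j$ be the random set of admissible transcripts of level $j$.

Given $\pi$, apply Lemma 3 at each scale to its own trajectories $\mathbf s(\xi^i;\pi)$, and use these trajectories as the $\mathbf y^i$. The resulting transcript satisfies

$$
\mathbf s(\xi^i;\pi)\in Z(h_l,\varepsilon_l,\xi^i)\quad\text{for all }i\le n\text{ and }0\le l\le J. \tag{9}
$$

For $l=0$ this follows from the definition of $b$. In particular, the truncation $w_j(\pi)$ of this transcript to level $j$ belongs to $\mathcal W_j$.

**Step 3: a maximal inequality.** Put

$$
D_j=\sum_{l=1}^jM_l\big(\log(en)+2x_l\big),
$$

so that $|U_j|\le D_j$. Suppose a function $Y$ satisfies $\mathbb E_{\xi,\sigma}e^{Y(w,\xi,\sigma)}\le e^v$ for every fixed transcript $w$, where $v\ge0$. We claim that

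$$
\mathbb E\max_{w\in\mathcal W_j}\sum_{i\notin U_j}Y(w,\xi^i,\sigma_i)\le D_j+nv. \tag{10}
$$

Fix a skeleton. Its admissible transcripts of level $l$ are determined by $(\xi^i)_{i\in U_l}$. Each one of level $l-1$ has

$$
\prod_{i\in U_l\setminus U_{l-1}}|Z(h_{l-1},\varepsilon_{l-1},\xi^i)|
$$

admissible extensions. Conditionally on $(\xi^i)_{i\in U_{l-1}}$, the factors are independent. By (7), their product has expectation at most $e^{2M_lx_l}$. So the expected number of admissible transcripts with this skeleton is at most $\exp(2\sum_lM_lx_l)$.

These transcripts are independent of $(\xi^i,\sigma_i)_{i\notin U_j}$. There are at most $\prod_l(en)^{M_l}$ skeletons, and summing over them gives

$$
\mathbb E\sum_{w\in\mathcal W_j}\exp\Big(\sum_{i\notin U_j}Y(w,\xi^i,\sigma_i)\Big)\le e^{D_j+nv}.
$$

Jensen's inequality yields (10).

**Step 4: chaining.** For a transcript of level $j$, write $\chi_l=\chi(h_l,\varepsilon_l,\xi)$, and for $j\ge1$ define

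$$
X_j(w,\xi)=\big[R(\mathbf s(\xi;h_j))-R(\mathbf s(\xi;h_{j-1}))\big]\max\{\chi_{j-1},\chi_j\}.
$$

Consider the transcript of $\pi$. By (9), if $\chi_l=0$ in episode $i$, then $h_l$ and $\pi$ have the same trajectory in that episode. So the bracket already vanishes whenever the last factor does, and telescoping gives

$$
\Big|R(\mathbf s(\xi^i;\pi))-R(\mathbf s(\xi^i;h_0))-\sum_{j=1}^JX_j(w_j(\pi),\xi^i)\Big|\le c\,\chi(h_J,\varepsilon_J,\xi^i). \tag{11}
$$

For fixed $w$, we have $|X_j|\le c$. By (7), $\mathbb EX_j^2\le c^2p_j$ with $p_j=\min\{1,6x_j\}$. Since $\cosh y\le1+y^2$ on $[-1,1]$, the function $Y=z\sigma X_j/c$ satisfies the hypothesis of (10) with $v=z^2p_j$, for any $z\in(0,1]$. Take $z=\min\{1,\sqrt{D_j/(np_j)}\}$, and bound each term with $i\in U_j$ by $c$. This gives

$$
\mathbb E\max_{w\in\mathcal W_j}\sum_{i\le n}\sigma_iX_j(w,\xi^i)\le2c\big(D_j+\sqrt{np_jD_j}\big).
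$$

Likewise, $Y=\chi_J$ satisfies the hypothesis with $v=4x_J$. Hence

$$
\mathbb E\max_{w\in\mathcal W_J}\sum_{i\le n}\chi(h_J,\varepsilon_J,\xi^i)\le2D_J+4nx_J.
$$

The term involving $h_0$ does not depend on $\pi$ and contributes zero to $\mathrm{Rad}$. Therefore (11) gives

$$
\frac{\mathrm{Rad}}c\le4x_J+\frac{2(J+1)D_J}n+2\sum_{j=1}^J\sqrt{\frac{p_jD_j}n}.
$$

If $J=0$, then $D_J=0$ and we are done. Otherwise, (8) and $\sum_{l\le j}1/x_l\le2/x_j$ give $D_j\le C\ell^4\Gamma(1+1/x_j)$. Thus $p_jD_j\le C\ell^4\Gamma$ and $D_J\le C\ell^4\Gamma/\alpha$, and

$$
\frac{\mathrm{Rad}}c\le C\Big(\alpha+\frac{\ell^5\Gamma}{\alpha n}+\ell^3\sqrt{\frac\Gamma n}\Big).
$$

Finally, $2\ell^3\sqrt{\Gamma/n}\le\alpha+\ell^6\Gamma/(\alpha n)$, which proves (3). ∎

## E Proof of Lemma 5

Take an $\eta$-net of the parameter set with at most $(1+2/\eta)^m$ points. If $\theta$ is within $\eta$ of a net point $\theta_0$, its trajectory lies in $Z(\pi_{\theta_0},L_{\pi2}\eta,\xi)$. The minimum and maximum of $\sigma R$ over this set therefore bracket the function $(\xi,\sigma)\mapsto\sigma R(\mathbf s(\xi;\pi_\theta))$.

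By (7), the bracket has $L_2$ width at most $c\sqrt{2\lambda TL_{\pi2}\eta}$. Hence

$$
\log N_{[\,]}(cy)\le m\log(1+4\lambda TL_{\pi2}/y^2).
$$

The bracketed functions have mean zero, so (F2) and integration over $y\in(0,1]$ give (5). ∎

## F Proof of Lemma 6

Fix the noise and a time $t\ge1$. Put $G=nG_n$, $w_j=\nu^{t-1-j}$ and $S=\sum_{j<t}w_j^{2/3}$. We may assume $G>0$. For $z>0$, let $\eta_j=zGS^{1/2}w_j^{-1/3}$. Then

$$
\sum_{j<t}G^2/\eta_j^2=z^{-2},\qquad \sum_{j<t}w_j\eta_j=zGS^{3/2}.
$$

Build a tree whose nodes are $n$-tuples of states, with root $(s_0^i)_i$. At a node $(\hat s^i)_i$ of depth $j<t$, use (F3) to cover $\{(\pi(\hat s^i))_i:\pi\in\Pi\}$ at radius $\eta_j$. Each cover element $(\hat a^i)_i$ produces the child $(\mathcal T(\hat s^i,\hat a^i,\xi^i_j))_i$. The logarithm of the number of leaves is at most $C_0/z^2$.

Given $\pi$, follow at each node a cover element within $\eta_j$ of $(\pi(\hat s^i))_i$. Let $e_j$ be the Euclidean distance between the node at depth $j$ and the tuple of true states of $\pi$ at time $j$. Then $e_0=0$, and Minkowski's inequality gives

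$$
e_{j+1}\le L_{t1}e_j+L_{t2}(L_{\pi1}e_j+\eta_j)=\nu e_j+L_{t2}\eta_j.
$$

So $e_t\le L_{t2}zGS^{3/2}$.

Put $K=L_rL_{t2}GS^{3/2}$. The vectors $(r_t(s_t(\xi^i;\pi)))_i$ have a $zK$-cover of log-size at most $C_0/z^2$. For $z\ge\sqrt{2C_0}$ this cover is a single point. Applying (F4) with $\eta_0=K/\sqrt n$ gives

$$
\mathbb E_\sigma\sup_\pi\sum_i\sigma_ir_t(s_t(\xi^i;\pi))\le CK\log(2n).
$$

Multiply by $\gamma^t/n$, sum over $t$, and average over the noise. ∎

## G Proof of Lemma 7

In setting (a), couple the two chains maximally at initialization, and at each step for as long as they agree. They ever disagree with probability at most $\zeta_0+T\zeta$, and their returns differ by at most $c$.

In setting (b), run both environments on the same noise. Adding and subtracting $\mathcal T(s'_t,\pi(s'_t),\xi_t)$ gives $\|s'_{t+1}-s_{t+1}\|\le\zeta+\nu\|s'_t-s_t\|$. Hence $\|s'_t-s_t\|\le\zeta_0\nu^t+\zeta\sum_{j<t}\nu^j$. Multiply by $L_r\gamma^t$, sum over $t$, and take expectations. ∎

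## H Proof of Theorem 1

Lemmas 2 and 7 give the bound on the gap. Lemmas 4, 5 and 6 give (3), (5) and (6).

For (4), put $A=\lambda T\rho$, $\ell_0=\log(2nkT)$ and $\alpha=\ell_0^2(A^2/n)^{1/3}$. If $\alpha>1$, the claim follows from $\mathrm{Rad}\le c/2$. Otherwise $A^2\le Cn$, and (2) gives

$$
\lambda Tb/\alpha\le2A/\alpha\le C\sqrt n,\qquad \Gamma(\alpha)\le A^2/\alpha.
$$

Thus $\ell\le C\ell_0$, and (3) yields $\mathrm{Rad}\le Cc\big(\alpha+\ell_0^6A^2/(\alpha^2n)\big)=2Cc\alpha$. ∎

## I Proof of Theorem 2 and Corollary 1

In both constructions the state carries a label that is drawn uniformly from $[N]$ at initialization and never changes. The label affects neither the observations nor the other transitions.

**Step 1: separation implies overfitting.** Suppose we have $Q\ge2$ policies such that any two, run on the same noise, end in different states with probability at least $p$. Suppose also that $np\ge32\log Q$. We show that if $N$ is large enough in terms of $n,p,Q$, some terminal reward gives

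$$
\mathbb E\max_\pi(\widehat V(\pi)-V(\pi))\ge\frac cC\sqrt{\frac{p\log Q}n}. \tag{12}
$$

By Chernoff's bound, a given pair ends differently in fewer than $np/2$ episodes with probability at most $e^{-np/8}\le Q^{-4}$. For $N\ge2n^2$, the $n$ labels are distinct with probability at least $3/4$. So with probability at least $1/2$, the labels are distinct and every pair ends differently in at least $np/2$ episodes.

On this event, let $v_\pi$ be the indicator vector of the $n$ terminal states of $\pi$. These vectors have pairwise squared distances at least $np$. Take $r_T(s)=c\,\omega_s/2$ with independent uniform signs $\omega_s$. Then $\widehat V(\pi)=\frac c{2n}\langle\omega,v_\pi\rangle$, and (F5) gives

$$
\mathbb E_\omega\max_\pi\widehat V(\pi)\ge\frac cC\sqrt{\frac{p\log Q}n}.
$$

Off the event, the left side is nonnegative. Under any policy each terminal state has probability at most $1/N$, so $\mathbb E_\omega V(\pi)^2\le c^2/(4N)$. Hence $\mathbb E_\omega\max_\pi|V(\pi)|\le cQ/\sqrt N$, which is negligible for large $N$. Thus (12) holds on average over $\omega$, and therefore for some $\omega$.

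**Step 2: a packing.** For $q\ge1$, consider words consisting of $d$ blocks of $q$ bits. The fraction of words that agree with a given word in at least $3d/4$ blocks is at most $e^{-qd/8}$. For $q=1$ this is Hoeffding's inequality. For $q\ge2$ the fraction is at most $2^{d-3qd/4}\le2^{-qd/4}$. Greedy selection therefore gives $Q$ words, any two differing in more than $d/4$ blocks, with

$$
qd/8\le\log Q\le qd\log2. \tag{13}
$$

**Step 3: the case $x\le1$.** Let $z_1,\dots,z_d$ be $\varepsilon$-shattered with levels $a_1,\dots,a_d$. Besides the label, the state holds a fixed uniform index $j\in[d]$ and a binary string, initially empty. The observation is $z_j$. On output $a$, the chain appends 1 with probability $(1+e^{-\lambda(a-a_j)/2})^{-1}$, and 0 otherwise. Strings of length $T$ are absorbing. The log-probabilities are $\lambda/2$-Lipschitz in $a$, so Lemma 1(1) supplies a $\lambda$-branching reparameterization.

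Use the packing with $q=1$, and choose for each word a function realizing the corresponding sign pattern. Two of the words differ at $j$ with probability at least $1/4$. In that case, the probabilities with which the two policies append 1 differ by at least $\tanh(\lambda\varepsilon/4)\ge\lambda\varepsilon/5$.

In any reparameterization allowed by the theorem, $\xi_t$ is independent of the past. So at each step where the two strings still agree, they separate with conditional probability at least $\lambda\varepsilon/5$. Once separated, they remain different. The terminal states therefore differ with probability at least $\frac14(1-e^{-x/5})\ge x/40$.

Take $p=x/40$. The hypothesis $nx\ge1000d$ and (13) give $np\ge32\log Q$. Now (12) and (13) prove the claim.

**Step 4: the case $x>1$.** Here the policy writes its own description into the state, in the spirit of the lower bounds for iterated binary classes (Joshi et al., 2025).

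Let $q=\lfloor x\rfloor\ge x/2$. Observations are pairs $(j,v)$, where $j\in[d]$ and $v$ is a binary string of length at most $q$. For $u\in(\{0,1\}^q)^d$, set $f_u(j,v)=\varepsilon$ if $v1$ is a prefix of $u_j$, and $f_u(j,v)=-\varepsilon$ otherwise. Let $\mathcal H=\{f_u\}$.

The $d$ observations $(j,\emptyset)$ are shattered. Two observations $(j,v)$ and $(j,v')$ cannot be shattered, because their prefix conditions are either nested or mutually exclusive. So the VC dimension is $d$.

The chain starts at $(j,\emptyset)$ with $j$ uniform. Let $\bar a$ be the output clipped to $[-\varepsilon,\varepsilon]$, and let $U$ be uniform on $[0,1]$. While $|v|<q$, the chain appends 1 if $U<\lambda(\varepsilon+\bar a)/2$, appends 0 if $\lambda(\varepsilon+\bar a)/2\le U<\lambda\varepsilon$, and otherwise appends nothing. Strings of length $q$ are absorbing. Perturbing the output by at most $\eta$ yields at most $1+\lambda\eta$ next states in expectation, so this reparameterization is $\lambda$-branching.

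Under $f_u$, in any reparameterization, $v$ is almost surely a prefix of $u_j$ at all times. At time $T$ it equals $u_j$ with probability $\Pr[\mathrm{Bin}(T,\lambda\varepsilon)\ge\lfloor x\rfloor]\ge1/2$, since a binomial median is at least the integer part of the mean. Two policies from the packing therefore end differently with probability at least $p=1/8$.

The hypothesis $n\ge1000xd$ gives $np\ge32\log Q$. Again (12) and (13) prove the claim. ∎

**Proof of Corollary 1.** Take $d=\lfloor(nA/1000)^{2/3}\rfloor$, which is at least $A^2$, and $\varepsilon=\rho/\sqrt d$. Linear functions of norm at most $\rho$ shatter the standard basis of $\mathbb R^d$ at scale $\varepsilon$, with all levels zero. We have $x=A/\sqrt d\le1$ and $nx\ge1000d$. Theorem 2 gives the lower bound $(c/C)(A\sqrt d/n)^{1/2}$, which is at least an absolute constant times $c(A^2/n)^{1/3}$. ∎
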